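# Short proofs for the syntactic concept lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark showed that the syntactic concepts of any language form a residuated lattice. We give a short proof of this theorem in which the residuation laws and the monoid laws both come from a single equivalence. The proof needs neither a nucleus nor any quotients of languages. We then treat the lemmas on which the learnability of the representation rests. Its monotonicity in the contexts, its monotonicity in the sample and its soundness all follow from one comparison, which is proved by counting polar maps.

## 1 Introduction

How much do we need to check in order to know that the distributional structure of a language is a residuated lattice? Clark [1] builds this structure from the relation between strings and their contexts, whose Galois connection goes back to Sestier [2]. Two concepts are multiplied by concatenating their sets of strings and closing the result. The difficulty lies in that closure: the two bracketings of a triple product apply it in different places, and we must show that this makes no difference. In [1] the residuation laws are proved, and the monoid laws are left to the reader.

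The shortest complete argument that we know in the literature shows that the closure is a *nucleus* on the residuated lattice of all languages, and transfers the structure to the closed sets. This is the method of phase semantics [3], quantales [4] and residuated frames [5]. Kuznetsov [6], for example, presents the syntactic concept lattice as an instance of the last of these.

Here we prove residuation first, and for arbitrary sets of strings instead of closed ones. This costs nothing, since the three inequalities involved unfold to the same sentence. In that generality, however, residuation already says that the inner closures can be dropped, and so there is no separate verification to make.

The paper contains:

1. a proof of the main theorem of [1], that the syntactic concept lattice is residuated, for every language and with Clark's explicit operations (Sections 2–4);
2. a proof of the accompanying learnability results, Lemmas 2–8 of [1], that uses no maps between lattices in its induction (Sections 5 and 6).

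No outside results are assumed. All of the objects studied are Clark's.

## 2 Strings and contexts

Fix a finite alphabet $\Sigma$ and an arbitrary language $L\subseteq\Sigma^*$. The empty string is $\lambda$, and a *context* is a pair $(l,r)$ of strings. For a set of contexts $C$ and a set of strings $S$, put

$$
C\odot S=\{lsr\},\qquad C\odot(S,\lambda)=\{(ls,r)\},\qquad C\odot(\lambda,S)=\{(l,sr)\},
$$

where in each case $(l,r)$ ranges over $C$ and $s$ over $S$. The *polar maps* are

$$
S'=\{(l,r) : lsr\in L \text{ for all } s\in S\},\qquad C'=\{s : lsr\in L\text{ for all }(l,r)\in C\}.
$$

Both $S\subseteq C'$ and $C\subseteq S'$ say that $C\odot S\subseteq L$. In particular $S\subseteq S''$ and $C\subseteq C''$. Since a prime reverses inclusions, it follows that $S'''=S'$ and $C'''=C'$.

## 3 The lattice of concepts

**Definition 1.** *A concept is a pair $X=\langle S_x,C_x\rangle$ with $S_x'=C_x$ and $C_x'=S_x$. The set of concepts is $\mathfrak B(L)$. We put $X\le Y$ if $S_x\subseteq S_y$, or equivalently if $C_x\supseteq C_y$.*

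Any set of strings gives a concept $\mathcal C(S)=\langle S'',S'\rangle$, and any set of contexts gives a concept $\mathcal C(C)=\langle C',C''\rangle$. Every concept arises in both ways, as $X=\mathcal C(S_x)=\mathcal C(C_x)$. Since $S''\subseteq C'$ is equivalent to $C\subseteq S'''=S'$, we have

$$
\mathcal C(S)\le\mathcal C(C)\quad\text{iff}\quad C\odot S\subseteq L. \tag{1}
$$

The concept $\mathcal C(\bigcup_i S_i)$ has context set $\bigcap_i S_i'$, and so it is the join of the $\mathcal C(S_i)$. Likewise $\mathcal C(\bigcup_i C_i)$ has string set $\bigcap_i C_i'$, and is the meet of the $\mathcal C(C_i)$. Thus $\mathfrak B(L)$ is a complete lattice, and $S\mapsto\mathcal C(S)$ is a surjection that takes unions to joins.

## 4 Residuals and monoid structure

**Definition 2.** *Put $\mathbf 1=\mathcal C(\{\lambda\})$ and*

$$
X\circ Y=\mathcal C(S_xS_y),\qquad Z/Y=\mathcal C(C_z\odot(\lambda,S_y)),\qquad X\backslash Z=\mathcal C(C_z\odot(S_x,\lambda)).
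$$

**Theorem 1 (Clark).** *For every language $L$, the complete lattice $\mathfrak B(L)$ is a residuated lattice: $\circ$ is associative with unit $\mathbf 1$, and*

$$
X\le Z/Y\quad\text{iff}\quad X\circ Y\le Z\quad\text{iff}\quad Y\le X\backslash Z.
$$

*Moreover $S\mapsto\mathcal C(S)$ preserves the unit, products and joins.*

*Proof.* Let $S,T$ be any sets of strings and $Z=\mathcal C(C_z)$ any concept. Then

$$
\mathcal C(S)\le\mathcal C(C_z\odot(\lambda,T))
\quad\text{iff}\quad
\mathcal C(ST)\le Z
\quad\text{iff}\quad
\mathcal C(T)\le\mathcal C(C_z\odot(S,\lambda)), \tag{2}
$$

because by (1) each inequality says that $lstr\in L$ for all $(l,r)\in C_z$, $s\in S$ and $t\in T$. Taking $S=S_x$ and $T=S_y$ gives the residuation laws.

The left inequality in (2) is unchanged when $S$ is replaced by $S''$, and the right one is unchanged when $T$ is replaced by $T''$. So neither replacement changes the upper bounds $Z$ of $\mathcal C(ST)$. Elements with the same upper bounds are equal, and hence

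$$
\mathcal C(ST)=\mathcal C(S''T)=\mathcal C(S''T'')=\mathcal C(S)\circ\mathcal C(T).
$$

Thus $(\mathfrak B(L),\circ,\mathbf 1)$ is a homomorphic image of the monoid of sets of strings, and is therefore a monoid. Joins were dealt with in Section 3. ∎

This completes the main theorem. The monotonicity of $\circ$, which is sometimes listed as a further axiom, is immediate from Definition 2.

## 5 Partial lattices

To obtain a grammar, Clark restricts attention to a set $K$ of strings and a set $F$ of contexts. We allow either set to be infinite, so that one definition covers all of his lattices.

**Definition 3.** *$\mathfrak B(K,L,F)$ consists of the pairs $\langle S,C\rangle$ with $C=F\cap S'$ and $S=K\cap C'$, ordered as before. The product $X\circ Y$ is the element with context set $F\cap(S_xS_y)'$, if there is one. We call $(K,F)$ admissible if every product exists and $\Sigma\cup\{\lambda\}\subseteq K$.*

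The arguments of Sections 2 and 3 apply equally to the restricted polar maps $S\mapsto F\cap S'$ and $C\mapsto K\cap C'$, on subsets of $K$ and $F$. So $\mathfrak B(K,L,F)$ is a complete lattice, its meets intersect the string sets, and $F\cap S'$ is the context set of an element whenever $S\subseteq K$. In particular $(\Sigma^*,F)$ is always admissible. Its lattice is written $\mathfrak B(L,F)$.

**Definition 4.** *Let $(K,F)$ be admissible. For $|w|\le1$, let $\phi(w)$ be the element with context set $F\cap\{w\}'$. For longer strings, let*

$$
\phi(w)=\bigwedge_{u,v\in\Sigma^+,\ uv=w}\phi(u)\circ\phi(v).
$$

*Write $\Phi_{K,F}(w)$ for the context set of $\phi(w)$. The language generated is*

$$
\hat L(K,F)=\{w:(\lambda,\lambda)\in\Phi_{K,F}(w)\}.
$$

When $(\lambda,\lambda)\in F$, this is Clark's condition that $\phi(w)$ lie below the concept of the empty context.

The values of $\phi$ for different $K$ and $F$ lie in different lattices, but their context sets can be compared directly. We therefore write the recursion in terms of those sets. For any sets of contexts $A,B$, put

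$$
\alpha_{K,F}(A)=F\cap(K\cap A')',\qquad
\beta_{K,F}(A,B)=F\cap\big((K\cap A')(K\cap B')\big)'. \tag{3}
$$

By Definition 3, the elements of the lattice are the pairs $\langle K\cap A',A\rangle$ with $\alpha_{K,F}(A)=A$, and on context sets the product is $\beta_{K,F}$. A meet of elements with context sets $A_i$ has string set $K\cap(\bigcup_iA_i)'$, and hence context set $\alpha_{K,F}(\bigcup_iA_i)$. So for $|w|>1$,

$$
\Phi_{K,F}(w)=\alpha_{K,F}\Big(\bigcup_{u,v\in\Sigma^+,\ uv=w}\beta_{K,F}\big(\Phi_{K,F}(u),\Phi_{K,F}(v)\big)\Big). \tag{4}
$$

## 6 Learnability

We first show that having more contexts, or fewer strings, can only increase the predictions.

**Lemma 1.** *Let $(K,F)$ and $(J,G)$ be admissible, with $J\subseteq K$ and $F\subseteq G$. Then $\Phi_{K,F}(w)\subseteq\Phi_{J,G}(w)$ for all $w$, and so $\hat L(K,F)\subseteq\hat L(J,G)$.*

*Proof.* Intersection and concatenation preserve inclusions, and a prime reverses them. In (3), the set $F$ lies under no primes, $K$ under one, and $A$ and $B$ under two. So both expressions increase with $F,A,B$ and decrease with $K$. The claim now follows from (4) by induction on $|w|$, the base case being $F\cap\{w\}'\subseteq G\cap\{w\}'$. ∎

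The case $J=K=\Sigma^*$ gives Lemmas 4 and 5 of [1], and the case $F=G$ gives Lemmas 7 and 8, with the inequalities there read on context sets. A third case gives soundness, which is Lemmas 2 and 3 of [1].

**Lemma 2.** *For all $F$ and $w$ we have $\Phi_{\Sigma^*,F}(w)\subseteq\{w\}'$. Hence $\hat L(\Sigma^*,F)\subseteq L$.*

*Proof.* Apply Lemma 1 with $J=K=\Sigma^*$ and $G=\Sigma^*\times\Sigma^*$. The lattice for $(J,G)$ is $\mathfrak B(L)$, where $\mathcal C(\{u\})\circ\mathcal C(\{v\})=\mathcal C(\{uv\})$ by Theorem 1. The recursion of Definition 4 is therefore solved by $\phi(w)=\mathcal C(\{w\})$, whose context set is $\{w\}'$. ∎

It remains to see that a finite sample is enough, which is Lemma 6 of [1]. We follow Clark's idea of collecting counterexamples, and apply it to the two functions in (3).

**Lemma 3.** *For each finite $F$ there is a finite set $K_F$ such that, for every $K\supseteq K_F$, the pair $(K,F)$ is admissible, $\mathfrak B(K,L,F)$ is isomorphic to $\mathfrak B(L,F)$ as a lattice with a product, and $\Phi_{K,F}=\Phi_{\Sigma^*,F}$.*

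*Proof.* Consider the finitely many choices of $(l,r)\in F$ and $A,B\subseteq F$.

- If $(l,r)\notin\alpha_{\Sigma^*,F}(A)$, choose $x\in A'$ with $lxr\notin L$.
- If $(l,r)\notin\beta_{\Sigma^*,F}(A,B)$, choose $x\in A'$ and $y\in B'$ with $lxyr\notin L$.

Let $K_F$ consist of the chosen strings together with $\Sigma\cup\{\lambda\}$, and let $K\supseteq K_F$. A context of $F$ excluded from a value in (3) by strings of $\Sigma^*$ is then excluded by strings of $K$, and the converse is trivial. So $\alpha_{K,F}=\alpha_{\Sigma^*,F}$ and $\beta_{K,F}=\beta_{\Sigma^*,F}$ on subsets of $F$. The two lattices thus have the same context sets, with the same order and the same products. In particular all products exist. Finally, the two functions $\Phi$ have the same initial values and satisfy the same recursion (4). ∎

Together these lemmas give the conclusion of Section 6 of [1]. Suppose that $L$ is representable, meaning that $L=\hat L(\Sigma^*,F_0)$ for some finite $F_0$. Then for every finite $F\supseteq F_0$ and every $K\supseteq K_F$,

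$$
L=\hat L(\Sigma^*,F_0)\subseteq\hat L(\Sigma^*,F)=\hat L(K,F)\subseteq L.
$$

So the grammar generates exactly $L$. When $K$ is finite, (3) computes it from $K$, $F$ and the finite set $L\cap(F\odot KK)$.

## 7 Relation to other proofs

### 7.1 Nuclei and residuated frames

Written out for $\mathfrak B(L)$, the method of [3–5] has four steps:

1. Equip the sets of strings with their left and right quotients, which make them a residuated lattice.
2. Show that a quotient of a closed set is closed.
3. Use this on each side to derive the nucleus inequality $S''T''\subseteq(ST)''$.
4. Prove that the closed sets of a nucleus inherit the monoid laws and the residuals.

The fact about strings behind step 2 is that a factor can be moved from a substring into its context. This is the *nuclear* condition of Galatos and Jipsen [5]. It also drives Clark's residuation lemma, and it is the reason that (2) holds, so we claim no novelty for it.

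The saving is in what surrounds this fact. Once it is expressed as (2), it is itself the residuation law, and the homomorphism property follows by the familiar device of comparing upper bounds. Steps 1–3 and the transfer of the residuals disappear. Of step 4 there remains only the remark that an image of a monoid is a monoid. The earlier proof was not long, and ours is best seen as a shorter path from the same starting point.

### 7.2 Syntactic semirings

Identifying sets of strings that have the same contexts is the idea of Polák's syntactic semiring [7], and closed sets of strings appear already in Conway's theory of factors [8]. One could prove Theorem 1 in this style. One would check that the identification is a congruence, deduce that products distribute over arbitrary joins, construct the residuals as joins, and show that these agree with Definition 2. Equation (2) gives the congruence and the explicit residuals at once.

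### 7.3 Lattice grammars

In [1], soundness and the two monotonicity properties have three separate inductive proofs. The latter two use maps between lattices, together with inequalities, not proved there, that relate these maps to meets and products. Lemma 1 replaces all of this by the standard principle that an expression is increasing in any variable that occurs only positively. Clark later developed these grammars into a learning algorithm with efficiency guarantees [9]. Those guarantees go beyond [1], and we do not treat them.

## 8 Conclusion

Both arguments become shorter when we stop requiring the sets in them to be closed. Residuation, stated for arbitrary sets of strings, contains the monoid laws. The parsing recursion, stated for arbitrary sets of contexts, shows by its form how it depends on the contexts and on the sample.
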